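\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algorithmic}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\As}{\mathscr{A}}
\newcommand{\Reg}{\mathscr{R}}
\newcommand{\price}{\mathfrak{p}}
\newcommand{\Price}{\mathfrak{P}}
\newcommand{\Blin}{B_{\mathrm{lin}}}

\title{The Price of a Confession:\\ Sharp Regret Bounds for Masked MDPs}
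\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a masked linear MDP, an unknown linear score decides which actions are valid, and the learner sees the exact score of every action it tries. For dimension $d$, horizon $H$ and $T$ episodes, Reboul, Croissant and Halconruy placed the minimax regret of this problem between $\frac H4\min\{T,d-1\}$ and $H\min\{T,d\}$. We first remove the factor four. For $d\ge3$, the minimax regret is exactly $HT$ when $T\le d-1$, and lies between $H(d-1)$ and $Hd$ afterwards. We then replace their conditional separation theorem by a black-box reduction. After an efficient warm-up, any learner for linear MDPs handles an unknown mask, at an additional regret of order $T^{1/3}$ rather than $\sqrt T$. Finally, we introduce a price which determines the optimal regret of every individual instance within a factor $d+1$, and we show that no polynomial-time algorithm achieves such an instance-wise guarantee unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
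\end{abstract}

\section{Introduction}

Many control problems forbid some actions in some states. In a Markov Decision Process (MDP), these restrictions are usually stored in a boolean \emph{mask}, which is handed to the learning algorithm with the problem \citep{huang2022}. If checking a single action requires an expensive simulation, the mask cannot be tabulated in advance, and it has to be learnt while acting.

Unknown instantaneous constraints have been studied in safe reinforcement learning \citep{amani2021,wei2024}. There, the constraint is observed with noise, and the resulting bounds grow like $\sqrt T$. The closest work to ours is that of \citet{reboul2026}, who introduced the noiseless version of the problem. In their \emph{masked} linear MDPs, each attempted action reveals the exact value of the linear score that determines its validity.

They prove three guarantees, and each leaves a question open. First, for known dynamics, the minimax regret lies between $\frac H4\min\{T,d-1\}$ and $H\min\{T,d\}$ (their Theorem~2.1 and Proposition~2.2). The upper bound is attained by \emph{version-space optimism} (VSO), and it charges a whole episode to every dimension. Could a better algorithm save a constant fraction of this cost? Second, for unknown dynamics, the mask adds a term of order $H(d+\sqrt T)$ to the regret of an optimistic learner (their Theorem~2.3). This is proved under the assumption that the learner's analysis remains valid while the mask is being learnt, which, as they point out, does not follow from a guarantee on unmasked MDPs. Is that assumption needed? Third, their \emph{$\lambda$-planning} algorithm has an instance-dependent upper bound (their Proposition~3.2). How far is it from the best possible regret on a given instance? We are not aware of later work on these questions.

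After fixing the setting, we answer the first two questions in Section~\ref{sec:minimax}. Theorem~\ref{thm:lower} raises the constant in the lower bound from $1/4$ to its optimal value $1$. Theorem~\ref{thm:separation} separates the mask from the dynamics for every learner, with an overhead that is negligible against $\sqrt T$. In Section~\ref{sec:instance}, we turn to the third question. We bound the optimal regret of each instance from both sides, and we determine the limit that computational efficiency puts on such bounds.

\subsection{Setting}

Let $\Mc=(\Sc,\Ac,P,r,H)$ be an MDP with finitely many states and actions, and with initial law $\varrho$. We write $z=(s,a)$ for a state-action pair. The MDP is \emph{linear} for a known feature map $\phi:\Sc\times\Ac\to\R^d$, which means that
\[
r(z)=\phi(z)^\top\theta_r\in[0,1],\qquad P(z,s')=\phi(z)^\top\theta_P(s').
\]
In particular, no feature is zero. A mask is a map $m:\Sc\times\Ac\to\{0,1\}$. In the masked MDP $\Mc_m$, a pair with $m(z)=1$ is \emph{valid} and behaves as in $\Mc$. An invalid pair pays nothing and leads to a cemetery state, which ends the episode.

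Let $\Pi$ be the finite set of deterministic, time-dependent Markov policies. We write $J^m_\pi$ for the expected total reward of $\pi\in\Pi$ in $\Mc_m$, started from $\varrho$, and $V^m:=\max_\pi J^m_\pi$. Rewards are non-negative, so coupling the two trajectories shows that, for masks $m\le m'$,
\begin{equation}\label{eq:monotone}
0\le J^{m'}_\pi-J^m_\pi\le H\,\Pb\bigl(\text{$\pi$ plays, in $\Mc_m$, a pair on which $m\ne m'$}\bigr).
\end{equation}

A parameter $u\in\R^d$ gives each pair the \emph{score} $\phi(z)^\top u$, and defines the mask $m_u(z):=\1\{\phi(z)^\top u>0\}$. A zero score thus counts as invalid. We abbreviate $J^{m_u}_\pi$ and $V^{m_u}$ to $J^u_\pi$ and $V^u$.

\section{Minimax mask learning}\label{sec:minimax}

We begin with the worst case. We treat the mask alone first, and then the mask together with the dynamics.

\subsection{Learning problems}

The true parameter $u^\star$ is unknown, and belongs to a known compact set $\Cc_0\subset\R^d$. In episode $t$, the learner chooses a policy $\pi_t\in\Pi$, possibly at random. It observes the trajectory, the rewards, and the exact score of every pair it plays, valid or not. Its pseudo-regret is
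\[
\Reg(T):=\sum_{t=1}^T\bigl(V^{u^\star}-J^{u^\star}_{\pi_t}\bigr).
\]
Except in Section~\ref{sec:separation}, $\Mc$ and $\varrho$ are known. The optimal regret of the instance is then
\[
\Reg^\star_T:=\inf_{\text{algorithms}}\ \sup_{u\in\Cc_0}\E_u[\Reg(T)].
\]

\subsection{Sharp minimax regret bounds}

The lower bound of \citet{reboul2026} hides one open door among $d-1$ doors with linearly independent features. Trying the doors in random order costs at most $Hd/2$, so no analysis of that instance can reach the upper bound. We therefore use linearly dependent features.

\begin{theorem}\label{thm:lower}
Let $\Cc_0$ be the Euclidean unit ball. For every $\varepsilon\in(0,1)$ there is an integer $A_\varepsilon$ with the following property. For every $d\ge3$, there is a linear MDP with features of rank $d$, at most $d$ states and at most $A_\varepsilon$ actions, such that
\[
\Reg^\star_T\ \ge\ (1-\varepsilon)\,H\min\{T,d-1\}\qquad\text{for all }H,T\ge1.
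\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}, and its idea is as follows. Actions are points $x$ of a fine grid of $[0,1]$, and the score is the polynomial
\[
\bigl(\rho^2-(x-c)^2\bigr)\,q(x).
\]
The first factor opens a narrow door at a random location $c$. The second is a random positive polynomial of degree $d-3$. It changes no sign, but its $d-2$ coefficients prevent the first $d-2$ observations from locating $c$, so that even the next attempt misses. Using several such blocks of bounded dimension makes the number of actions independent of $d$. Hiding information behind a random polynomial goes back to \citet{shamir1979}. For query lower bounds in noiseless linear optimisation, based on a random direction of the sphere, see \citet{pacchiano2023}.

The matching upper bound is due to \citet{reboul2026}. We recall their argument for a variant of their action optimism (their Appendix~D), because we will need an efficient algorithm in Section~\ref{sec:instance}.

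\begin{proposition}[\citealp{reboul2026}]\label{prop:upper}
There is a polynomial-time algorithm such that $\E_u[\Reg(T)]\le H\min\{T,d\}$ for every $u\in\R^d$.
\end{proposition}

\begin{proof}
Scores are known on the span $W_t$ of the features played before episode $t$. Let $m_t$ forbid exactly the pairs with $\phi(z)\in W_t$ and a non-positive score, and play an optimal policy of $\Mc_{m_t}$. Since $m_t\ge m_u$, \eqref{eq:monotone} bounds the regret of the episode by $H$ times the probability of playing a feature outside $W_t$. This happens in at most $\min\{T,d\}$ episodes.
\end{proof}

\begin{corollary}\label{cor:exact}
Let $d\ge3$ and let $\Cc_0$ be the unit ball. The supremum of $\Reg^\star_T$ over linear MDPs of dimension $d$ and horizon $H$ equals $HT$ if $T\le d-1$, and belongs to $[H(d-1),Hd]$ if $T\ge d$.
\end{corollary}

In the worst case, then, any algorithm loses its first $d-1$ episodes entirely, and VSO is minimax optimal up to the reward of a single episode.

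\subsection{A black-box separation theorem}\label{sec:separation}

Suppose now that $\theta_r$, $\theta_P$ and $\varrho$ are unknown too. A valid pair $z$ returns a random reward in $[0,1]$ with conditional mean $r(z)$. We adopt the usual normalisation of linear MDPs \citep{jin2020}:
\begin{equation}\label{eq:norm}
\|\phi(z)\|_2\le1,\qquad \|\theta_r\|_2\le\sqrt d,\qquad
\Bigl\|\sum_{s'}f(s')\theta_P(s')\Bigr\|_2\le\sqrt d\quad\text{whenever }\|f\|_\infty\le1.
\end{equation}

Let $\As$ be any learner for the problem with a \emph{known} mask. That is, when it is given $\phi$ and a mask $m$, its regret on $\Mc_m$ over $T$ episodes is at most $\Blin(T,H,\delta)$ with probability at least $1-\delta$. Any learner for unmasked linear MDPs of dimension $d+1$ qualifies, because $\Mc_m$ is linear in the features $(m\phi,1-m)$ \citep[Section~1.1]{reboul2026}. We assume nothing else about $\As$. In particular, it need not be optimistic.

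Given the span $W$ of the features played so far, call a state \emph{open} if one of its actions has a feature outside $W$, and \emph{closed} otherwise. The mask is known in closed states. Algorithm~\ref{alg:freeze} first searches for open states, then freezes the mask and runs $\As$ once.

\begin{algorithm}[ht]
\caption{Warm up and freeze (parameters $n,\lambda$ and planner in Appendix~\ref{app:separation})}\label{alg:freeze}
\begin{algorithmic}[1]
\REPEAT
\STATE Start an epoch. Let $W$ be the span of the features played so far.
\STATE Start a new optimistic planner for the problem in which reaching an open state pays $\lambda$ and stops the rewards.
\STATE Follow the planner in closed states. In open states, play a feature outside $W$.
\STATE End the epoch after the first episode that visits an open state, or after $n$ episodes.
\UNTIL{the epoch visited no open state}
\STATE Set $\widehat m(z):=\1\{\phi(z)\in W\text{ and }\phi(z)^\top u^\star>0\}$.
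\STATE Run $\As$ on $\Mc_{\widehat m}$ for the remaining episodes.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:separation}
Assume \eqref{eq:norm}. For every $u^\star\in\R^d$, $T\ge1$ and $\delta\in(0,1)$, Algorithm~\ref{alg:freeze} satisfies, with probability at least $1-\delta$,
\[
\Reg(T)\ \le\ \Blin(T,H,\delta/2)+C\,d^4H^3\,T^{1/3}\log^{8/3}\frac{16dHT}{\delta},
\]
where $C$ is an absolute constant. Apart from running $\As$, it uses a number of arithmetic operations that is polynomial in $d$, $H$, $T$ and $|\Ac|$.
\end{theorem}

Worst-case bounds $\Blin$ grow at least like $\sqrt T$. The leading term of every such bound, including its constant, therefore survives an unknown mask. For example, when rewards are known, the efficient learners of \citet{he2023} and \citet{zhao2026} have regret $\widetilde O(d\sqrt{H^3T}+\mathrm{poly}(d,H))$. Theorem~\ref{thm:separation} gives the same leading term for masked MDPs.

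We defer the proof to Appendix~\ref{app:separation} and describe its mechanism here. The mask can be learnt faster than the dynamics. With $\lambda$ of order $\sqrt n$, an epoch costs a regret of order $\sqrt n$. If it meets no open state, it certifies that an optimal policy meets one with probability at most of order $1/n$. Freezing the mask then costs $T/n$, and $n\approx T^{2/3}$ balances the two terms.

The stopped problem is a version of the auxiliary MDP of $\lambda$-planning. The difficulty is to learn it when its values are as large as $\sqrt n$, where a bound proportional to their range is vacuous. We use least-squares value iteration \citep{jin2020}, with the uncertainty weights of \citet{zhou2022} and the rare, monotone updates of \citet{he2023}. We drop their variance estimates altogether. The bonus then behaves like an inverse visit count, as in the tabular algorithm of \citet{lee2025}. The resulting estimate is related to the variance-dependent bound of \citet{zhao2026} for known rewards, but our proof is self-contained.

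\begin{remark}
The overhead in Theorem~\ref{thm:separation} is smaller than $H\sqrt T$ only for large $T$. If one does keep the assumptions of \citet[Theorem~2.3]{reboul2026}, their $\sqrt T$ term can be removed outright. Their overhead is $H\sum_tp_t$, where $p_t$ is the conditional probability of an invalid action in episode $t$, and they show that at most $r_0\le d$ episodes contain one. Lemma~\ref{lem:mart}(ii) then bounds the overhead by $2H(r_0+\log(2/\delta))$.
\end{remark}

\section{Planned exploration}\label{sec:instance}

We return to known dynamics, and start with an easy instance on which both VSO and $\lambda$-planning are almost as bad as Proposition~\ref{prop:upper} allows.

A \emph{version space} $\Vc$ is the non-empty set of all $u\in\Cc_0$ that give prescribed scores to some collection of pairs. We write $\Vc_t$ for the one defined by the observations made before episode $t$. A pair is \emph{informative} for $\Vc$ if its score is not constant on $\Vc$.

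VSO plays a maximiser of $\max_{u\in\Vc_t}J^u_\pi$. The $\lambda$-planning algorithm fixes a target set of informative pairs, which contains all pairs of undetermined validity. It considers the policies that play only pairs valid throughout $\Vc_t$ until they reach the target. It credits them with the rewards collected before that time, plus $\lambda$ if the target is reached. The \emph{clearing price} is the least $\lambda\ge0$ at which the best expected credit is at least $\max_{u\in\Vc_t}V^u$. The algorithm plays a best policy at that price.

Let $d=k+3$, $H\ge2$ and $\varepsilon\in(0,1/2]$. Consider the following deterministic linear MDP, started in $s_1$. Here $i$ ranges over $[k]$, and action $0$ in $s_2$ is a copy of action $1$.
\begin{center}
\begin{tabular}{lllll}
\hline
state & action & feature & reward & next state\\
\hline
$s_1$ & $0$ & $e_{k+1}$ & $1$ & $s_2$\\
$s_1$ & $i$ (probe) & $(e_i+e_{k+2})/2$ & $1-\varepsilon$ & $s_3$\\
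$s_2$ & $i$ (door) & $e_i$ & $1$ & $s_3$\\
$s_3$ & any & $e_{k+3}$ & $1$ & $s_3$\\
\hline
\end{tabular}
\end{center}
Take $\Cc_0=\{u:u_{k+1}=u_{k+2}=u_{k+3}=2,\ \sum_{i\le k}u_i^2\le1\}$, so that only doors can be invalid. Let $u^\star_i=-1/(2\sqrt k)$ for all $i\le k$.

As long as some door is untried, the optimistic value is $H$, and VSO tries a new door. The clearing price is $H-1$. At that price a probe is credited with less than $H$, whether or not it is in the target, so $\lambda$-planning also tries a new door. However they break ties, both algorithms have regret at least $(H-2)\min\{T,d-3\}$. Yet probe $i$ reveals the score of door $i$ at a cost of at most $\varepsilon$.

The clearing price misses this because it ignores the rewards collected after the target is reached. We price a policy by its actual regret $\Delta_u(\pi):=V^u-J^u_\pi$ instead. Let $I_\Vc(\pi)$ be the probability that $\pi$ plays an informative pair. It is the same under all $u\in\Vc$, since these parameters agree on every pair played before the first informative one. Set
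\[
\omega_\Vc(\pi):=I_\Vc(\pi)+\frac{1-I_\Vc(\pi)}{T},
\]
and extend $\Delta_u$ and $\omega_\Vc$ linearly to distributions $\nu$ on $\Pi$. The \emph{price} of a version space, and that of the instance, are
\begin{equation}\label{eq:price}
\price_T(\Vc):=\min_\nu\max_{u\in\Vc}\frac{\Delta_u(\nu)}{\omega_\Vc(\nu)},
\qquad
\Price_T:=\max_{\Vc}\price_T(\Vc).
\end{equation}
All extrema are attained, since there are finitely many policies, masks and sets of informative pairs, and $\omega_\Vc\ge1/T$.

\begin{algorithm}[ht]
\caption{Price planning}\label{alg:price}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE Let $\nu_t$ attain the minimum in $\price_T(\Vc_t)$.
\STATE Draw $\pi_t\sim\nu_t$, play it, and update the version space.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $d_0\le d$ be the affine dimension of the set of score vectors $\{(\phi(z)^\top u)_z:u\in\Cc_0\}$. For the unit ball, $d_0$ is the rank of the features.

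\begin{theorem}\label{thm:instance}
For every linear MDP, every $\Cc_0$ and every $T\ge1$, the regret $\Reg(T)$ of Algorithm~\ref{alg:price} satisfies
\[
\Price_T\ \le\ \Reg^\star_T\ \le\ \sup_{u\in\Cc_0}\E_u[\Reg(T)]\ \le\ \min\{T,d_0+1\}\,\Price_T .
\]
Moreover, $\price_T(\Vc)$ is at most $H$, and at most the clearing price of $\Vc$.
\end{theorem}

The proof is in Appendix~\ref{app:instance}. Algorithm~\ref{alg:price} is thus within a factor $d_0+1$ of the best algorithm on every instance. In the example above, $\Price_T\le\varepsilon$: unless $\Vc$ is a single point, some probe is informative. The regret is then at most $\varepsilon d$. Letting $\varepsilon\to0$ shows that neither VSO nor $\lambda$-planning is within any factor of optimal that depends only on $d$, $H$ and $T$.

The factor between $\Price_T$ and $\Reg^\star_T$ cannot be lowered below $d_0-1$. Indeed, the instance of Theorem~\ref{thm:lower} has $d_0=d$, $\Price_T\le H$, and $\Reg^\star_T\ge(1-\varepsilon)H(d-1)$ for $T\ge d-1$.

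The price \eqref{eq:price} belongs to the family of regret-to-information trade-offs that includes the information ratio \citep{russo2014,kirschner2018} and the decision-estimation coefficient \citep{foster2021}. Measuring information by a hitting probability is an idea of \citet{reboul2026}.

Algorithm~\ref{alg:price} is not efficient, and our last result shows that this cannot be helped. Below, an instance has rational data, its horizon is written in unary, $\Cc_0$ is a Euclidean ball in an affine subspace, and $N$ is the length of its description.

\begin{theorem}\label{thm:hard}
Let $b>0$ and $\varepsilon\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm runs in time polynomial in $N$, $T$ and the bit length of its observations, and guarantees on all such instances and for all $T$ that
\[
\sup_{u\in\Cc_0}\E_u[\Reg(T)]\ \le\ N^b\,\Reg^\star_T+(1-\varepsilon)Hd .
\]
\end{theorem}

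By Proposition~\ref{prop:upper}, this guarantee is achievable for $\varepsilon=0$. The minimax value $Hd$ is therefore also the exact threshold for efficient algorithms. The reduction, given in Appendix~\ref{app:hard}, also shows that $\max_{u\in\Cc_0}V^u$ is NP-hard to compute for such priors. Both VSO and $\lambda$-planning rely on this optimisation, so their claimed efficiency requires a restriction, for instance on $d$. For computational hardness in other noiseless bandit problems, see \citet{brukhim2025}.

\section{Conclusion}

We determined the minimax regret of mask learning exactly for $T<d$, and up to one episode for all $T$. We showed that an unknown mask can be removed by a warm-up that preserves the leading regret term of any learner. We also bounded the optimal regret of every instance by a single price, within a factor $d_0+1$, and showed that efficient algorithms cannot match this bound unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

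Two questions remain open. We do not know the exact value in $[H(d-1),Hd]$ for $T\ge d$. Nor do we know whether the exponent $1/3$ in Theorem~\ref{thm:separation} is optimal, and we have not tried to optimise its factor $d^4H^3$.

\appendix
\section*{Appendix}

Appendix~\ref{app:lower} proves the lower bound, and Appendix~\ref{app:separation} specifies the planner and proves the separation theorem. Appendix~\ref{app:instance} proves the instance-wise bounds, and Appendix~\ref{app:hard} proves the hardness result. Auxiliary notation is local to each proof.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first build a single block.

\begin{lemma}\label{lem:door}
Let $k\ge3$ and $\varepsilon\in(0,1)$. There are a finite set $\Xc\subset[0,1]$ with $|\Xc|>k$ and a random polynomial $p$, of degree at most $k-1$ and with coefficients in $[-4,4]$, such that:
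\begin{enumerate}
\item[(a)] almost surely, $p$ is positive at some point of $\Xc$;
\item[(b)] any adaptive procedure that evaluates $p$ at $k-1$ points of $\Xc$ sees only negative values, with probability at least $1-\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B:=2^{k+2}$, and define the decreasing sequence
\[
\delta_1:=\frac{\varepsilon}{2k},\qquad
\delta_{j+1}:=\frac{\varepsilon}{2k}\Bigl(\frac{\delta_j^2}{4B}\Bigr)^{j}\quad(1\le j\le k-2).
\]
Let $\rho:=\delta_{k-1}/2$, and let $\Xc$ be a grid of $[0,1]$ with mesh at most $\rho$ and more than $k$ points. Draw $c,q_0,\dots,q_{k-3}$ independently and uniformly in $[0,1]$, and set
\[
g(x):=\rho^2-(x-c)^2,\qquad q(x):=\sum_{l=0}^{k-3}q_lx^l,\qquad p:=gq.
\]
The absolute values of the coefficients of $g$ sum to at most $4$, so the coefficients of $p$ lie in $[-4,4]$. Almost surely $q>0$ on $[0,1]$, so $p$ has the sign of $g$. Some grid point is within $\rho/2$ of $c$, which gives (a).

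For (b), we may condition on the randomness of the procedure and assume that its queries $x_1,\dots,x_{k-1}$ are distinct. Let $\xi_i:=p[x_1,\dots,x_i]$ be the divided differences. Given the queries, $(\xi_1,\dots,\xi_j)$ and $(p(x_1),\dots,p(x_j))$ determine each other. Hence $x_{j+1}$ is a function of $(\xi_1,\dots,\xi_j)$. By the mean value theorem for divided differences,
\[
|\xi_i|\le\max_{[0,1]}\frac{|p^{(i-1)}|}{(i-1)!}\le4\sum_{l<k}\binom{l}{i-1}\le B .
\]

Fix $1\le j\le k-2$. For a tuple $\mathbf x=(x_1,\dots,x_{j+1})$ of distinct grid points, let $E_{\mathbf x}\subset[-B,B]^j$ be the set of values of $(\xi_1,\dots,\xi_j)$ for which the first $j+1$ queries are $\mathbf x$. These sets are disjoint.

Now fix $\mathbf x$, $c$, and the coefficients $q_l$ with $l\ge j$. The map from $(q_0,\dots,q_{j-1})$ to the first $j$ divided differences of $p$ at $\mathbf x$ is affine, and is composed of three maps. Evaluating $q$ at $x_1,\dots,x_j$ has determinant $\prod_{l<i\le j}(x_i-x_l)$. Multiplying by $g$ has determinant $\prod_{i\le j}g(x_i)$. Passing from values to divided differences is triangular, with $i$-th diagonal entry $\prod_{l<i}(x_i-x_l)^{-1}$. The total determinant is therefore $\prod_{i\le j}g(x_i)$. Since $(q_0,\dots,q_{j-1})$ has density at most $1$,
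\begin{equation}\label{eq:density}
\Pb(\text{the first $j+1$ queries are }\mathbf x\mid c)\ \le\ \frac{\mathrm{vol}(E_{\mathbf x})}{\prod_{i\le j}|g(x_i)|}.
\end{equation}

Let $F_j$ be the event that $|x_i-c|\ge\delta_j$ for all $i\le j$. Since $\rho\le\delta_j/2$, it implies $|g(x_i)|\ge\delta_j^2/2$ for all $i\le j$. On $F_j\setminus F_{j+1}$ we also have $|x_{j+1}-c|<\delta_{j+1}$. For fixed $\mathbf x$, this confines $c$ to an interval of length $2\delta_{j+1}$. Integrating \eqref{eq:density} over $c$ and summing over $\mathbf x$ gives
\[
\Pb(F_j\setminus F_{j+1})\le(2B)^j\Bigl(\frac2{\delta_j^2}\Bigr)^j\,2\delta_{j+1}=\frac\varepsilon k .
\]
Also $\Pb(F_1^c)\le2\delta_1=\varepsilon/k$. Hence $\Pb(F_{k-1})\ge1-\varepsilon$. On $F_{k-1}$ every query is at distance at least $2\rho$ from $c$, so every observed value is negative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
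Let $k_0:=\lceil9/\varepsilon^2\rceil$. If $d<2k_0$, set $K:=1$ and $k:=d$. Otherwise set $K:=\lfloor d/k_0\rfloor$ and $k:=\lfloor d/K\rfloor$, so that $k_0\le k<2k_0$. Split the $d$ coordinates into $K$ blocks of size $k$ or $k+1$. Take $\Xc$ from Lemma~\ref{lem:door} with parameters $k$ and $\varepsilon/3$. Since $k<2k_0$, its size is bounded in terms of $\varepsilon$ alone.

The states are $1,\dots,K$, the initial law is uniform, and $\Ac=\Xc$. Every action pays $1$ and leaves the state unchanged. The feature $\phi(i,x)$ is $(1,x,x^2,\dots)$ on block $i$ and zero elsewhere. This MDP is linear: $\theta_P(i)$ is the first basis vector of block $i$, and $\theta_r=\sum_i\theta_P(i)$. The features have rank $d$ because $|\Xc|\ge k+1$.

Draw independent copies $p_1,\dots,p_K$ of $p$. Let block $i$ of $u^\star$ hold the coefficients of $p_i/(4\sqrt d)$, padded with a zero if necessary. Then $u^\star\in\Cc_0$, and the score of $(i,x)$ is $p_i(x)/(4\sqrt d)$. By (a), the optimal value is $H$ from every state.

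Let $n_i$ be the number of episodes that start in state $i$, and let $\kappa:=k-1$. Condition on the initial states, on the randomness of the algorithm, and on $(p_l)_{l\ne i}$. The actions played in state $i$ then form an adaptive procedure for evaluating $p_i$. By (b), with probability at least $1-\varepsilon/3$, its first $\kappa$ queries are all invalid. An invalid action ends its episode, so in that case $\min\{n_i,\kappa\}$ of these episodes collect no reward. Averaging over $u^\star$, every algorithm thus has
\[
\E[\Reg(T)]\ge(1-\varepsilon/3)\,H f(T),\qquad f(T):=\sum_{i=1}^K\E\min\{n_i,\kappa\}.
\]

If $K=1$, then $f(T)=\min\{T,d-1\}$ and we are done. Otherwise, $f(T+1)-f(T)=\Pb(n_1<\kappa)$ is non-negative and non-increasing in $T$. So $f$ is concave and non-decreasing, with $f(0)=0$. At $T=K\kappa$, the variable $n_1$ has mean $\kappa$ and variance at most $\kappa$, whence
\[
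\E\min\{n_1,\kappa\}=\kappa-\tfrac12\E|n_1-\kappa|\ge\kappa-\tfrac12\sqrt\kappa\ge(1-\varepsilon/3)\kappa .
\]
It follows that $f(T)\ge(1-\varepsilon/3)\min\{T,K\kappa\}$ for all $T$. Finally, $K\kappa\ge d-2K\ge(1-\varepsilon/3)d$, and $(1-\varepsilon/3)^3\ge1-\varepsilon$. The worst case over $\Cc_0$ is at least the average, which concludes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:separation}}\label{app:separation}

We use three standard martingale inequalities.

\begin{lemma}\label{lem:mart}
Let $(X_i)$ be adapted to a filtration $(\mathcal G_i)$, let $\bar X_i:=\E[X_i\mid\mathcal G_{i-1}]$, and let $\ell>0$. Each of the following holds for all $t$ simultaneously, with probability at least $1-e^{-\ell}$. Sums range over $i\le t$.
\begin{enumerate}
\item[(i)] If $|X_i|\le1/2$, then $\sum(X_i-\bar X_i)\le\sum X_i^2+\ell$.
\item[(ii)] If $X_i\in[0,b]$, then $\sum\bar X_i\le2\sum X_i+2b\ell$.
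\item[(iii)] If $X_i\in[0,b]$, then $\sum X_i\le2\sum\bar X_i+b\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $e^{x-x^2}\le1+x$ on $[-\frac12,\frac12]$. On $[0,1]$, we have $e^{-x}\le1-x/2$ and $e^x\le1+2x$. Hence the exponentials of $\sum(X_i-X_i^2-\bar X_i)$, of $\sum(\bar X_i/2-X_i)/b$ and of $\sum(X_i-2\bar X_i)/b$ are supermartingales in the respective cases. Ville's maximal inequality gives the claims.
\end{proof}

\paragraph{Parameters.}
For a large absolute constant $C_1$, set
\begin{gather*}
\iota:=\log\frac{16dHT}\delta,\qquad G:=2d\log_2(T+1),\qquad D:=8H(G+\iota),\\
L:=C_1d^3H\iota^2,\qquad \beta:=80DL,\qquad \Gamma:=\beta D=O(d^5H^3\iota^4).
\end{gather*}
We will bound the overhead by $5H(d^2\Gamma^2T)^{1/3}$, which has the announced order. If $T<8d\Gamma$, this quantity exceeds $HT$, and the algorithm may play arbitrarily. We therefore assume $T\ge8d\Gamma$, and set
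\[
n:=\bigl\lceil\Gamma^{1/3}(T/d)^{2/3}\bigr\rceil,\qquad \alpha:=\sqrt{\Gamma/n},\qquad \lambda:=H/\alpha .
\]
Then $4\Gamma\le n\le T$, so $\alpha\le1/2$.

\paragraph{The planner.}
Fix an epoch, number its episodes from $1$, and condition on the history before it. The set of open states is fixed throughout the epoch. We divide all payoffs by $\lambda$, so that reaching an open state pays $1$ and the ordinary rewards of an episode sum to at most $\alpha$.

Let $S_{t,h}$, $\phi_{t,h}$ and $R_{t,h}$ be the state, feature and reward at step $h$ of episode $t$. Call this step \emph{clean} if the states at steps $1,\dots,h$ are closed and the actions played there are valid. Start from $\Lambda_{1,h}:=I$. If step $(t,h)$ is clean, set
\[
\kappa_{t,h}:=\|\phi_{t,h}\|_{\Lambda_{t,h}^{-1}}\in(0,1],\qquad
\Lambda_{t+1,h}:=\Lambda_{t,h}+\kappa_{t,h}^{-1}\phi_{t,h}\phi_{t,h}^\top,
\]
where $\|x\|_M^2:=x^\top Mx$. Otherwise set $\Lambda_{t+1,h}:=\Lambda_{t,h}$. \emph{All sums over samples below include clean steps only.}

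Given a function $Q_{t,h}$, let $U_{t,h}(s):=1$ if $s$ is open. If $s$ is closed, let $U_{t,h}(s)$ be the maximum of $Q_{t,h}(s,a)$ over the valid actions, or $0$ if there are none. The policy $\pi_t$ plays a maximiser when there is one. Set $U_{t,H+1}:=0$ and $Q_{0,h}:=2$.

Episode $t$ is an \emph{update} if $t=1$, or if some $\det\Lambda_{t,h}$ exceeds twice its value at the previous update. At an update we compute, for $h=H,\dots,1$,
\begin{align*}
w_{t,h}&:=\Lambda_{t,h}^{-1}\sum_{i<t}\kappa_{i,h}^{-1}\phi_{i,h}\bigl(R_{i,h}/\lambda+U_{t,h+1}(S_{i,h+1})\bigr),\\
Q_{t,h}(z)&:=\min\Bigl\{Q_{t-1,h}(z),\ \bigl(\phi(z)^\top w_{t,h}+\beta\|\phi(z)\|_{\Lambda_{t,h}^{-1}}\bigr)_+\Bigr\}.
\end{align*}
In other episodes, $Q_{t,h}:=Q_{t-1,h}$. Thus $U_{t,h}$ takes values in $[0,2]$ and is non-increasing in $t$. These functions, and $\widehat m$, need only be evaluated at the states encountered. This gives the claim on the running time.

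Fix an optimal policy $\pi^\star$ of the true masked MDP, and let $p^\star$ be the probability that it visits an open state at some step $h\le H$.

\begin{lemma}\label{lem:epoch}
Let $\tau\le n$ be the length of the epoch. With probability at least $1-(H+2)e^{-\iota}$,
\[
\frac1\lambda\sum_{t\le\tau}\bigl(V^{u^\star}-J^{u^\star}_{\pi_t}\bigr)+\frac{\tau p^\star}2\ \le\ \Gamma .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: deterministic bounds.}
At a clean step, $\kappa_{t,h}\ge\|\phi_{t,h}\|_2\|\Lambda_{t,h}\|^{-1/2}$. Hence $\|\Lambda_{t+1,h}\|\le\|\Lambda_{t,h}\|+\|\Lambda_{t,h}\|^{1/2}$. By induction $\|\Lambda_{t,h}\|\le t^2$, and consequently $\|\phi_{t,h}\|_2/\kappa_{t,h}\le n$. A clean step multiplies the determinant by $1+\kappa_{t,h}$, and $x\le\log_2(1+x)$ on $[0,1]$. Therefore
\begin{equation}\label{eq:potential}
\sum_{t\le\tau}\kappa_{t,h}\le\log_2\det\Lambda_{\tau+1,h}\le G .
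\end{equation}
In particular, there are at most $1+HG$ updates. Since $\Lambda_{t,h}\succeq\Lambda_{i,h}\succeq I$ for $i<t$, we also have
\begin{equation}\label{eq:leverage}
\|\Lambda_{t,h}^{-1}\phi_{i,h}\|_2\le\|\phi_{i,h}\|_{\Lambda_{t,h}^{-1}}\le\kappa_{i,h}.
\end{equation}
The regression targets lie in $[0,3]$, so $\|w_{t,h}\|_2\le3n$.

\emph{Step 2: uniform concentration.}
Every $U_{t,h}$ belongs to the class $\Fc$ made of the zero function and of the functions built, as above, from
\[
Q(z)=\min\Bigl\{2,\ \min_{j\le1+HG}\bigl(\phi(z)^\top w_j+\beta\|\phi(z)\|_{M_j}\bigr)_+\Bigr\},
\qquad \|w_j\|_2\le3n,\quad 0\preceq M_j\preceq I .
\]
For $f\in\Fc$, set
\[
Y^f_{i,h}:=R_{i,h}/\lambda+f(S_{i,h+1})\in[0,3],\qquad
\theta^f:=\theta_r/\lambda+\sum_{s'}f(s')\theta_P(s').
\]
At a clean step, the conditional mean of $Y^f_{i,h}$ given the history up to the action is $\phi_{i,h}^\top\theta^f$. By \eqref{eq:norm}, $\|\theta^f\|_2\le3\sqrt d$. For $v$ in the unit ball, let $g^v_{i,h}$ be $v^\top\phi_{i,h}/\kappa_{i,h}$ clipped to $[-1,1]$. Let $\eta:=1/(36D)$. We claim that, with probability at least $1-e^{-\iota}$, for all $t,h,f,v$,
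\begin{equation}\label{eq:uniform}
\sum_{i<t}g^v_{i,h}\bigl(Y^f_{i,h}-\phi_{i,h}^\top\theta^f\bigr)\le\eta\sum_{i<t}(Y^f_{i,h})^2+\frac L\eta+1 .
\end{equation}

For fixed $(h,f,v)$, apply Lemma~\ref{lem:mart}(i) to $X_i=\eta g^v_{i,h}Y^f_{i,h}$, taken to be zero if the step is not clean or the epoch is over. Here $\mathcal G_{i-1}$ is the history up to the action at step $(i,h)$. This gives \eqref{eq:uniform} without its last term, with probability at least $1-e^{-L}$.

Let $\zeta:=1/(6n^2)$. Moving each $w_j$ by at most $\zeta/2$, and each $M_j$ by at most $\zeta^2/(4\beta^2)$ in Frobenius norm, moves $f$ by at most $\zeta$ in supremum norm. Hence $\Fc$ and the unit ball have $\zeta$-nets whose product has log-cardinality
\[
O\bigl(HG\,d^2\log(\beta nd)\bigr)=O\bigl(d^3H\iota(\iota+\log C_1)\bigr).
\]
For $C_1$ large, this is at most $L-\iota-\log H$, so a union bound covers the nets and all $h$. Replacing $(f,v)$ by a nearest net point changes $g^v_{i,h}$ by at most $n\zeta$, and changes $Y^f_{i,h}$ and its conditional mean by at most $\zeta$. The two sides of \eqref{eq:uniform} then change by at most $3n^2\zeta+2n\zeta+6\eta n\zeta\le1$ in total. This proves the claim.

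\emph{Step 3: two more events.}
Let $\E_t$ denote expectation given the history before episode $t$. Define
\[
K_t:=\1\{\text{episode $t$ visits an open state}\}+3\beta\sum_h\kappa_{t,h}\ \in[0,4\beta H].
\]
Only the last episode of the epoch can visit an open state. So \eqref{eq:potential} gives $\sum_{t\le\tau}K_t\le4\beta HG$. By Lemma~\ref{lem:mart}(ii), with probability at least $1-e^{-\iota}$,
\begin{equation}\label{eq:budget}
\sum_{t\le\tau}\E_tK_t\le8\beta H(G+\iota)=\Gamma .
\end{equation}
Let $Y_{i,h}:=R_{i,h}/\lambda+U_{i,h+1}(S_{i,h+1})$ at clean steps, and $Y_{i,h}:=0$ otherwise. By Lemma~\ref{lem:mart}(iii), with probability at least $1-He^{-\iota}$, for all $t\le\tau$ and $h$,
\begin{equation}\label{eq:squares}
\sum_{i<t}Y_{i,h}^2\le2\sum_{i=1}^{t-1}\E_i[Y_{i,h}^2]+9\iota ,
\end{equation}
where the sum on the right runs over all earlier episodes. From now on we work on the events \eqref{eq:uniform}, \eqref{eq:budget} and \eqref{eq:squares}.

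\emph{Step 4: consequences of accurate updates.}
Write $Pf(z):=\sum_{s'}P(z,s')f(s')$. Call an update $t$ \emph{accurate} if, for all $h$ and $z$,
\[
\bigl|\phi(z)^\top w_{t,h}-r(z)/\lambda-PU_{t,h+1}(z)\bigr|\le\beta\|\phi(z)\|_{\Lambda_{t,h}^{-1}} .
\]
Suppose that all updates up to episode $t$ are accurate. This is determined by the history before episode $t$.

Let $U^\star_h$ be the optimal value function of the rescaled stopped problem. It is built from $Q^\star_h:=r/\lambda+PU^\star_{h+1}\le1+\alpha\le2$ in the same way as $U_{t,h}$ is built from $Q_{t,h}$. Induction over the updates, and backwards over $h$, gives $Q_{t,h}\ge Q^\star_h$ and $U_{t,h}\ge U^\star_h$. Before it meets an open state, $\pi^\star$ collects an expected reward of at least $V^{u^\star}-Hp^\star$. Since $H/\lambda\le1/2$,
\begin{equation}\label{eq:optimism}
\E_t[U_{t,1}(S_{t,1})]\ge\frac{V^{u^\star}-Hp^\star}\lambda+p^\star\ge\frac{V^{u^\star}}\lambda+\frac{p^\star}2 .
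\end{equation}

For an upper bound, let $t'\le t$ be the last update. Then $\Lambda_{t,h}\succeq\Lambda_{t',h}$ and the ratio of their determinants is at most $2$, so $\Lambda_{t,h}\preceq2\Lambda_{t',h}$. As $U_{t,h+1}=U_{t',h+1}$ and $2\sqrt2\le3$, accuracy gives
\[
Q_{t,h}(z)\le r(z)/\lambda+PU_{t,h+1}(z)+3\beta\|\phi(z)\|_{\Lambda_{t,h}^{-1}} .
\]
Unroll this inequality along $\pi_t$, until the horizon, an open state, or a closed state with no valid action. If the steps before $h$ are clean, we obtain
\begin{equation}\label{eq:unroll}
U_{t,h}(S_{t,h})\le\E\Bigl[\frac1\lambda\sum_{j\ge h}R_{t,j}+K_t\ \Big|\ \text{history up to }S_{t,h}\Bigr].
\end{equation}
Taking $h=1$ and using \eqref{eq:optimism} yields
\begin{equation}\label{eq:episode}
\frac{V^{u^\star}-J^{u^\star}_{\pi_t}}\lambda+\frac{p^\star}2\le\E_tK_t .
\end{equation}
The rescaled rewards of an episode sum to at most $\alpha$. So \eqref{eq:unroll} at step $h+1$ also gives $\E_t(Y_{t,h}-\alpha)_+\le\E_tK_t$. Since $y^2\le2\alpha^2+6(y-\alpha)_+$ on $[0,3]$,
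\begin{equation}\label{eq:second}
\E_t[Y_{t,h}^2]\le2\alpha^2+6\,\E_tK_t .
\end{equation}

\emph{Step 5: all updates are accurate.}
Let $t$ be an update, and suppose that all earlier updates are accurate. Then \eqref{eq:second} holds for every episode $i<t$. Fix $h$ and let $f:=U_{t,h+1}$. Since $f\le U_{i,h+1}$, we have $0\le Y^f_{i,h}\le Y_{i,h}$ at clean steps. Combining \eqref{eq:squares}, \eqref{eq:second} and \eqref{eq:budget} with $n\alpha^2=\Gamma$,
\[
\sum_{i<t}(Y^f_{i,h})^2\le4n\alpha^2+12\Gamma+9\iota\le18\Gamma .
\]
Fix $z$, write $\Lambda:=\Lambda_{t,h}$ and $\phi:=\phi(z)$, and let $v:=\pm\Lambda^{-1}\phi/\|\phi\|_{\Lambda^{-1}}$. Then $\|v\|_2\le\|v\|_\Lambda=1$. By \eqref{eq:leverage}, $|v^\top\phi_{i,h}|\le\kappa_{i,h}$ for $i<t$, so no clipping occurs in $g^v_{i,h}$. By the definition of $w_{t,h}$ and by \eqref{eq:uniform},
\begin{align*}
\pm\frac{\phi^\top(w_{t,h}-\theta^f)}{\|\phi\|_{\Lambda^{-1}}}
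&=\sum_{i<t}g^v_{i,h}\bigl(Y^f_{i,h}-\phi_{i,h}^\top\theta^f\bigr)-v^\top\theta^f\\
&\le18\eta\Gamma+\frac L\eta+1+3\sqrt d
\ \le\ 40DL+36DL+4DL=\beta .
\end{align*}
Thus update $t$ is accurate, and by induction all updates are. Summing \eqref{eq:episode} over $t\le\tau$ and applying \eqref{eq:budget} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:separation}]
For the analysis, let the warm-up run to completion even if it exceeds $T$ episodes, and let $\As$ then run for $T$ episodes. This can only increase the regret.

Every epoch but the last increases $\dim W$, so there are at most $d+1$ epochs. Since $(d+1)(H+2)e^{-\iota}\le\delta/2$, Lemma~\ref{lem:epoch} holds for all of them with probability at least $1-\delta/2$. Each epoch then has regret at most $\lambda\Gamma=H\sqrt{n\Gamma}$.

The last epoch has length $n$, so for it $p^\star\le2\Gamma/n$. The mask $\widehat m$ can be computed from the observed scores. It satisfies $\widehat m\le m_{u^\star}$, with equality in closed states. Hence
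\[
V^{u^\star}-V^{\widehat m}\le J^{u^\star}_{\pi^\star}-J^{\widehat m}_{\pi^\star}\le Hp^\star\le2H\Gamma/n .
\]
Because $\widehat m\le m_{u^\star}$, we can simulate $\Mc_{\widehat m}$ exactly. When $\As$ plays a pair with $\widehat m(z)=0$, we report a zero reward and the cemetery state. Otherwise we pass on the real observation. By \eqref{eq:monotone}, every policy $\pi$ satisfies
\[
V^{u^\star}-J^{u^\star}_\pi\le\frac{2H\Gamma}n+\bigl(V^{\widehat m}-J^{\widehat m}_\pi\bigr).
\]
Conditionally on the warm-up, $\widehat m$ is a fixed mask, so the guarantee of $\As$ applies at level $\delta/2$. With probability at least $1-\delta$, therefore,
\[
\Reg(T)-\Blin(T,H,\delta/2)\le(d+1)H\sqrt{n\Gamma}+\frac{2H\Gamma T}n\le(2\sqrt2+2)\,H(d^2\Gamma^2T)^{1/3}.
\]
The last step uses $1\le n/(\Gamma^{1/3}(T/d)^{2/3})\le2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:instance}}\label{app:instance}

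\begin{proof}
\emph{Lower bound.}
Fix an algorithm and a version space $\Vc$. Let $\tau$ be the first episode in which the algorithm plays a pair that is informative for $\Vc$. Until it does so, its observations have the same law under all $u\in\Vc$. Hence the numbers
\[
x_\pi:=\sum_{t=1}^T\Pb_u(\tau\ge t,\ \pi_t=\pi),\qquad\pi\in\Pi,
\]
do not depend on $u\in\Vc$. Since $\Delta_u\ge0$, we have $\E_u[\Reg(T)]\ge\sum_\pi x_\pi\Delta_u(\pi)$. Moreover,
\[
\sum_\pi x_\pi\,\omega_\Vc(\pi)=\Pb_u(\tau\le T)+\frac1T\sum_{t=1}^T\Pb_u(\tau>t)\ge1 .
\]
Applying \eqref{eq:price} to the distribution proportional to $x$ gives
\[
\sup_{u\in\Vc}\E_u[\Reg(T)]\ge\price_T(\Vc)\sum_\pi x_\pi\,\omega_\Vc(\pi)\ge\price_T(\Vc).
\]
As $\Vc\subseteq\Cc_0$ was arbitrary, $\Reg^\star_T\ge\Price_T$.

\emph{Upper bound.}
Let $X_t$ indicate that Algorithm~\ref{alg:price} plays, in episode $t$, a pair that is informative for $\Vc_t$. The score of such a pair is not constant on $\Vc_t$, and is constant on $\Vc_{t+1}$. The affine dimension of the set of score vectors thus drops, and $\sum_tX_t\le d_0$. The true parameter $u$ belongs to $\Vc_t$, so $\Delta_u(\nu_t)\le\price_T(\Vc_t)\,\omega_{\Vc_t}(\nu_t)$. Therefore
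\[
\E_u[\Reg(T)]\le\E_u\sum_{t=1}^T\price_T(\Vc_t)\Bigl(X_t+\frac{1-X_t}T\Bigr)\le\min\{T,d_0+1\}\,\Price_T .
\]

\emph{Comparison of prices.}
Let $(\pi,u')$ maximise $J^{u'}_\pi$ over $\Pi\times\Vc$. For $u\in\Vc$, the trajectories of $\pi$ under $u$ and $u'$ can be coupled until the first informative pair. So $\Delta_u(\pi)\le J^{u'}_\pi-J^u_\pi\le HI_\Vc(\pi)$, and $\price_T(\Vc)\le H$.

Now let $\lambda$ be the clearing price, and let $\pi$ be a best policy at that price. Under any $u\in\Vc$, it collects an expected reward of at most $J^u_\pi$ before the target. It reaches the target with probability at most $I_\Vc(\pi)$. Hence $V^u\le J^u_\pi+\lambda I_\Vc(\pi)$, and $\price_T(\Vc)\le\lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

We place a formula behind many doors. The doors are worth trying if and only if the formula is satisfiable.

\begin{proof}
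We may assume that $\varepsilon$ is rational and that $b$ is an integer. Take a 3-CNF formula with $v$ variables and $M$ clauses, and set
\[
H:=\lceil4(M+1)/\varepsilon\rceil,\qquad K:=\lceil4(M+v+2)/\varepsilon\rceil,\qquad d:=K+M+v+2\le(1+\varepsilon/4)K .
\]

\emph{The instance.}
The states are an initial state $s_0$, a safe state, clause states $c_1,\dots,c_M$, and a goal $c_{M+1}$. We name the basis vectors of $\R^d$ and define $\theta_r$ and $\theta_P$ on them as follows:
\begin{itemize}
\item $e_{\mathrm s}$ pays $1-\varepsilon/2$ and leads to the safe state;
\item $e_{\mathrm g}$ pays $1$ and leads to the goal;
\item the doors $o_1,\dots,o_K$ pay $0$ and lead to $c_1$;
\item for $i\in[M]$, $f_i$ pays $0$ and leads to $c_{i+1}$;
\item $y_1,\dots,y_v$ are orthogonal to $\theta_r$ and to every $\theta_P(s')$.
\end{itemize}
The actions in $s_0$ have features $e_{\mathrm s},o_1,\dots,o_K$. All actions have feature $e_{\mathrm s}$ in the safe state, and $e_{\mathrm g}$ in the goal. In $c_i$, there is an action with feature $f_i+y_j$ if variable $j$ occurs positively in clause $i$, and one with feature $f_i-y_j$ if it occurs negatively. The remaining actions are copies of these. This is a deterministic linear MDP.

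Let $\Cc_0$ consist of the $u$ with $e_{\mathrm s}^\top u=e_{\mathrm g}^\top u=1$ and $f_i^\top u=0$ for all $i$, whose other coordinates form a vector of norm at most $1$.

The safe route is always valid, and has value $(1-\varepsilon/2)H$. A route through a door has value $H-M-1\ge(1-\varepsilon/2)H+1$ if it reaches the goal, and $0$ otherwise. The goal can be reached if and only if some door is valid and the signs of the non-zero $y_j^\top u$ make a literal of every clause true. In particular, the value of $\max_{u\in\Cc_0}V^u$ decides satisfiability.

\emph{The test.}
Suppose that an algorithm as in the statement exists. Let $u^0\in\Cc_0$ give score $-1/(2K)$ to every door, and satisfy $y_j^\top u^0=0$ for all $j$. Simulate the algorithm under $u^0$ for
\[
T:=\lceil8K(N^b+1)Hd/\varepsilon\rceil
\]
episodes, which takes polynomial time. Let $E$ be the event that it tries all $K$ doors.

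Suppose that the formula is unsatisfiable. The safe route is then optimal for every $u$, so $\Reg^\star_T=0$. Each attempt at a door costs $(1-\varepsilon/2)H$. The expected number of attempts is therefore at most
\[
\frac{(1-\varepsilon)d}{1-\varepsilon/2}\le(1-\varepsilon/2)(1+\varepsilon/4)K\le(1-\varepsilon/4)K .
\]
By Markov's inequality, $\Pb_{u^0}(E)\le1-\varepsilon/4$.

Suppose instead that the formula is satisfiable. Obtain $u^k\in\Cc_0$ from $u^0$ by giving door $k$ the score $1/(2K)$, and by setting $y_j^\top u^k=\pm1/(2v)$ according to a satisfying assignment. The observations under $u^k$ and $u^0$ coincide until door $k$ is tried. Under $u^k$, every episode before that time has regret at least $1$. Since $\Reg^\star_T\le Hd$ by Proposition~\ref{prop:upper},
\[
T\,\Pb_{u^0}(\text{door $k$ is never tried})\le\E_{u^k}[\Reg(T)]\le(N^b+1)Hd .
\]
A union bound over $k$ gives $\Pb_{u^0}(E)\ge1-\varepsilon/8$.

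The two probabilities differ by the constant $\varepsilon/8$. A constant number of independent simulations thus decides satisfiability with bounded error, and $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{proof}

\end{document}
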